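# How Much Do Additional Sites Help under Heterogeneous Hidden Confounding? Minimax Rates for Gaussian Multi-Site Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $K$ sites, each with $n$ observations on $p\ge n$ predictors, share a sparse regression vector but have their own hidden confounders. We determine how accurately one coefficient can be estimated in the Gaussian model with delocalized loadings. We take $p$ and $K$ at most polynomial in $n$, and allow up to $q$ confounders per site, with $q$ between $\log p$ and a power of $\log p$. Put $N=Kn$, $\varepsilon=\sqrt q\,(np)^{-1/4}$ and $\rho=\varepsilon\sqrt N$. Let every confounder have strength at least $t$ times the spectral threshold of its site. With identity idiosyncratic covariance, the minimax error has order $N^{-1/2}+\varepsilon/\log(e+\rho)$ if $t=0$, and order $N^{-1/2}$ if $t>1$. If $0<t\le1$, $\rho\to\infty$ and $\log\rho=o(q)$, it equals
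$$N^{-1/2}\rho^{\,1-(4/\pi)\arctan\sqrt t+o(1)}.$$
The same rates hold for unknown site-specific covariances under conditioning and sparsity assumptions, provided that $p/n$ grows polynomially and, when $t>0$, that $N\le p^{3/2}n^{-1/2}q^{-3}$. The lower bounds apply even to pooled raw data. The upper bounds need one round of communication.

*Key words and phrases:* Distributed estimation, harmonic measure, heterogeneous hidden confounders, minimax rate, weak factors.

## 1. Introduction

Large observational studies are assembled from centers with different instruments, batches and populations. Their hidden confounders therefore differ even when the effect of interest is common. One combines $K$ sites of size $n$ in the hope of reducing the error from $n^{-1/2}$ to $N^{-1/2}$, where $N=Kn$. Averaging reduces noise, but it need not reduce the confounding bias left at each site. This paper asks how much accuracy additional sites can provide, whatever method is used.

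Spectral deconfounding was introduced for one site by Ćevid et al. (2020). Its guarantees depend on the smallest squared singular value $\lambda^2$ of the loading matrix. Guo et al. (2022) require at least $\lambda^2\gg\max(n,p/n)$, Sun et al. (2024) take $\lambda^2\asymp p$, and Wang and Shah (2025) require at least $\lambda^2\gtrsim p^{5/6}$. Li et al. (2026) formulate the multi-site model studied here. They prove selection consistency and asymptotic normality for an aggregate of local deconfounded estimators. Their normality theorem requires $\lambda^2\gg N$ at every site, so its condition becomes stronger as sites are added. These are all sufficient conditions. Zhu (2019) and Armstrong et al. (2022) allow weak factors in panel regression, but there a whole matrix of outcomes informs the coefficient.

We give matching upper and lower bounds in the Gaussian model with sparse coefficients and delocalized loadings. Strength is measured in units of the threshold at which a factor produces an outlying eigenvalue at its own site (Baik et al., 2005). For identity idiosyncratic covariance, this threshold is $\lambda^2=\sqrt{p/n}$. In that case, under the growth conditions (2.2), Theorem 3 gives the following rates.

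| Guaranteed strength | Minimax error for one coefficient |
|---|---|
| $t=0$ | of order $N^{-1/2}+\varepsilon/\log(e+\rho)$ |
| $0<t\le1$, with $\rho\to\infty$ and $\log\rho=o(q)$ | $N^{-1/2}\rho^{1-(4/\pi)\arctan\sqrt t+o(1)}$ |
| $t>1$ | of order $N^{-1/2}$ |

Up to about $q^{-1}\sqrt{p/n}$ sites, no strength condition is needed. Beyond that point, further sites help only logarithmically if no strength is guaranteed. At one third of the threshold, the error falls like $K^{-1/3}$. Above the threshold, the full rate holds for every polynomial number of sites, under a strength condition that does not involve $K$. Theorem 3 also covers unknown site-specific covariances in the range stated in the abstract.

The closest work in technique is Lu (2026), on linear functionals in dense unconfounded regression from one sample with $p\asymp n$. Lu combines complex ridge estimators through an analytic filter, uses a hyperbolic cosine as the extremal filter, and obtains a minimax exponent given by harmonic measure. We use all three ideas. Earlier relatives are the contour estimators of Mestre (2008) and the polynomial estimators of Kong and Valiant (2018). The duality between approximation and moment matching follows Lepski et al. (1999) and Cai and Low (2011).

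The multi-site problem needs two further arguments, because $K$ may be any power of $n$. First, the local bias must be smaller than any prescribed power of $n$. A first-order correction, as in Zhang and Pilanci (2024) or Lu (2026), does not ensure this. We correct the resolvent to arbitrary order when $p\ge n$, in the spirit of the iterated bias reduction of Koltchinskii (2021) and the expansions of Haagerup and Thorbjørnsen (2012). Second, the lower bound must be equally precise. We derive an exact formula for the score of a mixture over site-specific loadings.

Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Materials that follow it.

## 2. Model and notation

### 2.1 Notation

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ denote the operator norm, Frobenius norm, largest absolute entry and largest absolute row sum. The $j$th coordinate vector is $e_j$. The total variation of a complex measure $\nu$ is $\|\nu\|$.

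Limits are taken as $n\to\infty$, and bounds are uniform over the model. An event has *overwhelming probability* if its complement has probability $O(p^{-C})$ for every fixed $C$.

### 2.2 Model description

The sites are independent. Site $k$ observes $X^{(k)}\in\mathbb R^{n\times p}$ and $Y^{(k)}\in\mathbb R^n$, where
$$Y^{(k)}=X^{(k)}\beta+H^{(k)}\phi^{(k)}+\xi^{(k)},\qquad X^{(k)}=H^{(k)}\Psi^{(k)}+E^{(k)}.\tag{2.1}$$
The unobserved $H^{(k)}$, $E^{(k)}$ and $\xi^{(k)}$ are independent. Their rows are i.i.d. $\mathcal N(0,I_{q_k})$, $\mathcal N(0,\Sigma_E^{(k)})$ and $\mathcal N(0,\sigma_k^2)$. The matrix $\Psi^{(k)}$ has rank $q_k\le q$, and $q_k=0$ is allowed.

Fix constants $A\ge2$ and $M\ge10A$. Throughout,
$$n\le p\le n^A,\qquad 1\le K\le p^A,\qquad \log p\le q\le(\log p)^A,\tag{2.2}$$
and $\beta$ has at most $s$ nonzero entries, where $s\ge1$. Let $\bar\Sigma=K^{-1}\sum_k\Sigma_E^{(k)}$. We consider two cases.

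**Case I.** Every $\Sigma_E^{(k)}$ equals $I_p$.

**Case II.** We have $p\ge n^{1+1/A}$. The $\Sigma_E^{(k)}$ are unknown, with smallest eigenvalue at least $1/M$ and $\|\Sigma_E^{(k)}\|_\infty\le M$. Each row of $\bar\Sigma^{-1}$ has at most $s$ nonzero entries, and $\|\bar\Sigma^{-1}\|_\infty\le M$.

Define
$$\gamma=\sqrt{n/p},\qquad \tau_k=\big[\operatorname{tr}\{(\Sigma_E^{(k)})^2\}/n\big]^{1/2},\qquad \varepsilon=\frac{\sqrt q}{(np)^{1/4}},\qquad \rho=\varepsilon\sqrt N.$$
Then $\tau_k\asymp1/\gamma$ and $\rho^2=qK\gamma$. Put $\Delta=0$ in Case I and $\Delta=q\gamma$ in Case II.

## 3. Filtered and debiased distributed estimation

### 3.1 Filtered deconfounding at one site

We omit the site index.

**Step 1. Calibration.** In Case I, put $c=p$ and $\tau=1/\gamma$.

In Case II, set aside a matrix $X_0$ of $n_0=\lfloor n/\log p\rfloor$ rows. We keep writing $n$ for the number of remaining rows, which changes $N,\gamma,\varepsilon,\tau_k$ by factors $1+o(1)$. Discard the $q$ largest eigenvalues of $X_0X_0^\top$. Let $c$ be the mean of the others, and let $n_0n\tau^2$ be their variance.

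In both cases, define
$$G=\frac{XX^\top-cI}{n\tau}-\gamma I.$$

**Step 2. Correction of the resolvent.** For complex $|w|>1$, put
$$z=w+\frac1w,\qquad R=(zI-G)^{-1},\qquad m=\frac1{w+\gamma},\qquad m_i=\frac{(-1)^{i-1}}{(i-1)!}\frac{d^{i-1}m}{dz^{i-1}}.$$
Let $\eta_0=1/n$ and $\eta_i=n^{-1}\operatorname{tr}R^i-m_i$ for $i\ge1$.

For the moment, regard $R,\eta_0,\eta_1,\dots$ as indeterminates. Let $\mathscr P$ be the span of the terms $fR^j$, where $j\ge1$ and $f\in\mathbb C[\eta]$. Define linear maps on $\mathscr P$ by
$$\mathcal D(fR^j)=f\sum_{i=1}^j(m_i+\eta_i)R^{j+1-i}+j\eta_0fR^{j+1}+2\eta_0^2\sum_{i\ge1}i\frac{\partial f}{\partial\eta_i}R^{i+j+1},\tag{3.1}$$
$$\mathcal K(fR^j)=\big((\mathcal D-m)(fR^j),\ f(m_j+\eta_j)\big),\qquad \mathcal K_0(fR^j)=\Big(f\sum_{i=2}^jm_iR^{j+1-i},\ fm_j\Big).$$

The map $\mathcal K_0$ is triangular, with $m_1=m\ne0$ and $m_2=m^2/(1-w^{-2})\ne0$. It is therefore a bijection from $\mathscr P$ to $\mathscr P\oplus\mathbb C[\eta]$. With $L=\lceil4A(A+3)\rceil$, define
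$$W_w=\sum_{l=0}^{L-1}\{-\mathcal K_0^{-1}(\mathcal K-\mathcal K_0)\}^lR,\tag{3.2}$$
and evaluate this polynomial at the data.

**Step 3. Filtering.** Given a lower bound $t\ge0$ on strength, fix $t_-\in(0,t)$, or $t_-=0$ if $t=0$. Fix a compact set $\Gamma\subset\{|w|>1\}\setminus[t_-,\infty)$. A *filter* is a complex measure $\nu$ on $\Gamma$, possibly depending on $n$, whose transform
$$F(x)=\int\frac{\nu(dw)}{w-x}$$
satisfies $F(0)=1$ and $|F|\le1$ on $[t_-,\infty)$. Put
$$b(\nu)=\sup_{x\ge t_-}\sqrt x\,|F(x)|,\qquad W=\operatorname{Re}\int W_w\,\nu(dw).$$
Set $W=0$ if the integral does not exist.

### 3.2 Distributed estimation

Each site sends $J_k=X^{(k)\top}W^{(k)}X^{(k)}/n$ and $g_k=X^{(k)\top}W^{(k)}Y^{(k)}/n$. The center forms their averages $J$ and $g$. For a target coordinate $j$, it computes
$$\hat\beta\in\arg\min\{\|v\|_1:\|g-Jv\|_\infty\le\lambda_1\},\qquad \hat\theta\in\arg\min\{\|v\|_1:\|e_j-Jv\|_\infty\le\lambda_2\},$$
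$$\tilde\beta_j=\hat\beta_j+\hat\theta^\top(g-J\hat\beta).$$
These last steps are standard (Candès and Tao, 2007; Cai et al., 2011; Zhang and Zhang, 2014).

**Remark 1.** When $t_->1$, we take $\nu=dw/(2\pi\mathrm i)$ on $|w|=\sqrt{t_-}$. The leading term of $W$ then gives weight one to the eigenvalues of $G$ in $[-2,2]$. It gives weight $-1/(x^2-1)$ to an eigenvalue $x+1/x$ with $x\ge t_-$. Outlying directions thus receive negative weights, which the trim transform never assigns.

## 4. Theoretical properties

The following assumptions hold at every site, for a fixed $t\ge0$.

**Assumption 1.** $\|\phi^{(k)}\|_2\le M$, $\max_j\|\Psi^{(k)}_{\cdot,j}\|_2\le M$, and $1/M\le\sigma_k\le M$.

**Assumption 2.** Every diagonal entry of the orthogonal projection onto the row space of $\Psi^{(k)}$ is at most $Mq/p$.

**Assumption 3.** Every nonzero squared singular value of $\Psi^{(k)}$ is at least $t\tau_k$.

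**Remark 2.** Pervasiveness usually combines two properties: confounders affect many predictors, and they are strong. Assumptions 2 and 3 separate them. Assumption 2, which Li et al. (2026) do not impose, holds for independent centered Gaussian loadings of any scale with probability tending to one. Assumption 3 is vacuous when $t=0$. Weak and strong confounders may occur at the same site.

### 4.1 Theoretical properties of the local statistics

Write $\Sigma=\Sigma_E+\Psi^\top\Psi$ and $u=H\phi+\xi$. In Case II we condition on calibration samples that satisfy (S.1) below. This event has overwhelming probability.

**Proposition 1.** *There is a random variable $\chi\in[0,1]$, equal to one with overwhelming probability, with the following property. Let $y$ be $u$ or a column of $X$, let $\psi=\operatorname{Cov}(X_{1,\cdot}^\top,y_1)$, and let $\|v\|_1\le1$. Then*
$$\mathsf E\big(\chi\,v^\top X^\top Wy/n\big)=v^\top\operatorname{Re}F(\Sigma/\tau-\gamma I)\,\psi+O(\|\nu\|/N).$$
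*After centering, the variable inside the expectation has sub-Gaussian norm $O(\|\nu\|/\sqrt n)$.*

The noise is thus governed by $\|\nu\|$, while the confounding bias will be governed by $b(\nu)$. To describe their trade-off, define
$$\omega(t)=1-\frac4\pi\arctan\sqrt t,\qquad 0<t\le1.$$

**Proposition 2.** *The following filters exist, with $\Gamma$ independent of $d$ and $\rho$.*

1. *For $t_-=0$ and each integer $d\ge1$, one with $\|\nu\|\le25^d$ and $b(\nu)\le1/d$.*
2. *For $0<t_-<1$, fixed $\kappa>0$ and each $\rho\ge1$, one with $\|\nu\|+\rho\,b(\nu)\lesssim\rho^{\omega(t_-)+\kappa}$.*
3. *For $t_->1$, one with $\|\nu\|=\sqrt{t_-}$ and $b(\nu)=0$.*

### 4.2 Theoretical properties of the distributed estimator

**Theorem 1.** *Put*
$$r=\|\nu\|(N^{-1/2}+\Delta\varepsilon)+\varepsilon b(\nu),\qquad \delta=r\sqrt{\log p}+\|\nu\|\Delta+q/p.$$
*Suppose $s\delta\sqrt{\log p}\to0$. Take $\lambda_1=Cr\sqrt{\log p}$ and $\lambda_2=C\delta$, with $C$ a sufficiently large constant. Then*
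$$\tilde\beta_j-\beta_j=O_{\mathsf P}(r),\qquad \mathsf P\big(\|\hat\beta-\beta\|_\infty\le4M\lambda_1\big)\to1.$$
*In particular, thresholding $\hat\beta$ at $4M\lambda_1$ is selection consistent if every nonzero $|\beta_l|$ exceeds $8M\lambda_1$.*

**Corollary 1.** *In Theorem 1, let $t>1$ and use the third filter of Proposition 2. If $\rho\Delta\to0$ and $K/\log p\to\infty$, then*
$$\frac{K(\tilde\beta_j-\beta_j)}{\big[\sum_k\{\hat\theta^\top(g_k-J_k\hat\beta)\}^2\big]^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

### 4.3 Minimax rates

For either case, define
$$\mathcal R(t)=\inf\Big\{x>0:\ \inf_{\check\beta_1}\ \sup\ \mathsf P\big(|\check\beta_1-\beta_1|>x\big)\le1/4\Big\}.$$
The supremum is over the model of Section 2.2 under Assumptions 1–3. The estimator may use the raw data from all sites.

**Theorem 2.** *For every $t\ge0$, $\mathcal R(t)\gtrsim N^{-1/2}$.*

*Next let $t<\underline t<\bar t<1$. Here $\bar t$ is fixed, and $\underline t$ is also fixed unless $t=0$. If $0<\rho_*\le\rho$ and $\log\{10(1+\rho_*)\}\le(q/2-2)\log(1/\bar t)$, then*
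$$\mathcal R(t)\gtrsim N^{-1/2}\big(\rho_*\sqrt{\underline t}\,\big)^{\omega(\underline t/\bar t)}$$
*for large $n$, with a constant depending only on $\bar t$.*

The two bounds give the main result.

**Theorem 3.** *There is $c_0=c_0(A,t)>0$ such that the following hold in both cases when $s\le p^{c_0}$. In Case I, it suffices that $s=o(\sqrt{n/q}/\log p)$.*

*(a) If $t=0$, then*
$$\mathcal R(0)\asymp\frac1{\sqrt N}+\frac{\varepsilon}{\log(e+\rho)}.$$

*(b) If $0<t\le1$, $\rho\to\infty$, $\log\rho=o(q)$ and $\rho\Delta\le1$, then*
$$\mathcal R(t)=N^{-1/2}\rho^{\omega(t)+o(1)}.$$

*(c) If $t>1$ and $\rho\Delta\le1$, then $\mathcal R(t)\asymp N^{-1/2}$.*

**Corollary 2.** *Under the sparsity condition of Theorem 3, let $0\le t<1$. Then $\mathcal R(t)\asymp N^{-1/2}$ if and only if $K\lesssim q^{-1}\sqrt{p/n}$.*

**Remark 3.** Heterogeneity can change the rate polynomially. In Case I, suppose that all sites have the same law and $N\le p/q^2$. The pooled data then form one site, and part (a) gives error $N^{-1/2}$ without any strength condition. With site-specific confounders, the error is at least $(np)^{-1/4}$ up to logarithmic factors.

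**Remark 4.** The condition $\rho\Delta\le1$ is vacuous in Case I. In Case II it means $N\le p^{3/2}n^{-1/2}q^{-3}$. For even $K$, the conclusion of (c) fails in Case II once $\rho\Delta\gg q^{3/2}$; see Section S5.

**Remark 5.** The sharp lower bounds use a number of confounders that grows with $\log\rho$. The loss of the rate $N^{-1/2}$ does not require this. For $t=0$ and $\rho\ge1$, two confounders per site already force an error of order $N^{-1/2}\rho^{2/3}$; see Section S5.

## 5. Conclusion

In the Gaussian model studied here, the value of additional sites is determined by the strength of the confounders relative to the spectral threshold of a single site. Theorem 3 gives this dependence, from logarithmic improvement at $t=0$ to the full rate for $t>1$.

The estimator uses the bounds $t$ and $q$ and transmits $p\times p$ matrices. We make no claim about adaptation, privacy or numerical performance. We have not determined the factor $\rho^{o(1)}$ in part (b), the sharp rates for a bounded number of confounders, or the rates for non-Gaussian data.

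## Supplementary Materials

### S1. Proof of Proposition 1

Let $\zeta=p^{-1/(4A)}$. Every fixed power of $\log p$ is $o(\zeta\sqrt n)$. In Case II, $\gamma\le p^{-1/(2A+2)}\le\zeta$. Suppose first that $c,\tau$ are deterministic and satisfy
$$|c-\operatorname{tr}\Sigma_E|\lesssim\zeta n\tau_k,\qquad |\tau/\tau_k-1|\lesssim\zeta.\tag{S.1}$$

Diagonalize $\Sigma$. Let the diagonal matrix $\tau S$ contain its $q$ largest eigenvalues, and let $D$ contain the rest. Then
$$G=G_0+USU^\top,\qquad G_0=\frac{ZDZ^\top-cI}{n\tau}-\gamma I,$$
where $\sqrt n\,U$ and $Z$ are independent standard Gaussian matrices. By interlacing, the entries of $D$ lie in $[1/M,M]$, and $\operatorname{tr}D^i=\operatorname{tr}\Sigma_E^i+O(q)$ for $i=1,2$. Write $R_0=(zI-G_0)^{-1}$.

**Lemma S1.** *Fix $\kappa>0$ and a compact annulus centered at zero in $\{|w|>1\}$. With overwhelming probability, $\|U\|\le2$, $\|Z\|\le3\sqrt p$, $\|G_0\|\le2+\kappa$, and uniformly on the annulus,*
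$$|n^{-1}\operatorname{tr}R_0-m|+\|U^\top R_0U-mI\|\lesssim\zeta.$$

*Proof.* We use the following bound of Davidson and Szarek (2001). The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+x$ of $\sqrt b$, except with probability $2e^{-x^2/2}$. Taking $x=\log p$ bounds $U$ and $Z$, and bounds $G_0$ in Case I.

In Case II, put $p_*=\lceil\operatorname{tr}D^2/\|D\|^2\rceil$, and let $Z_*$ be $n\times p_*$ standard Gaussian. Expand $\mathsf E\operatorname{tr}\{ZDZ^\top-(\operatorname{tr}D)I\}^{2l}$ by Wick's formula. Each pairing contributes a power of $n$ times a product of traces $\operatorname{tr}D^i$. The centering removes exactly the pairings with some $i=1$. Since $\operatorname{tr}D^i\le\|D\|^ip_*$ for $i\ge2$,
$$\mathsf E\operatorname{tr}\{ZDZ^\top-(\operatorname{tr}D)I\}^{2l}\le\|D\|^{2l}\,\mathsf E\operatorname{tr}(Z_*Z_*^\top-p_*I)^{2l}.$$
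For $l=\lceil\log^2p\rceil$, the singular value bound makes the right side at most $n\{(2+o(1))n\tau\}^{2l}$. Markov's inequality gives the bound on $G_0$. By decreasing $\kappa$, we may assume that $R_0$ is bounded on the annulus.

Put $\hat m=n^{-1}\operatorname{tr}R_0$. Let $G_0^{(a)}$ be the minor without row and column $a$, and let $v_a$ be the deleted off-diagonal column. Given the other rows $Z_{-a}$, this vector is centered Gaussian with covariance
$$\frac{Z_{-a}D^2Z_{-a}^\top}{(n\tau)^2}=\frac1n\big\{(1+\gamma^2)I+\gamma G_0^{(a)}+O(\zeta)\big\}.$$
In Case I this is an identity without error. In Case II both sides are $n^{-1}\{I+O(\zeta)\}$, by the preceding norm bound applied to $D^2$.

The Hanson–Wright inequality and interlacing now give $(G_0)_{aa}=-\gamma+O(\zeta)$ and
$$v_a^\top(zI-G_0^{(a)})^{-1}v_a=(1+\gamma^2+\gamma z)\hat m-\gamma+O(\zeta).$$
Insert these in the Schur complement formula for $(R_0)_{aa}$ and average over $a$. The result factors as
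$$\{1-(w+\gamma)\hat m\}\{1-(w^{-1}+\gamma)\hat m\}=O(\zeta).$$
A net of polynomial size makes this uniform in $w$.

The two factors cannot both be small, because their difference would then force $\hat m$ to be small. Enlarge the annulus so that the second factor has modulus at least $1/2$ on its outer circle. By connectedness, the first factor is $O(\zeta)$ throughout. Finally, Hanson–Wright applied entrywise gives $\|U^\top R_0U-\hat mI\|\lesssim\zeta$. ∎

**Calibration.** The proof also applies to the $n_0$ calibration rows with the true centering and scale. We have
$$m=z^{-1}-\gamma z^{-2}+(1+\gamma^2)z^{-3}+O(z^{-4}).$$
By contour integration, the eigenvalues of $G_0$ have mean $-\gamma+O(\zeta)$ and variance $1+O(\zeta)$. By interlacing, the same is true of $G$ after its $q$ largest eigenvalues are removed. Hence Step 1 satisfies (S.1) with overwhelming probability.

**Concentration.** Write $\Psi=\sqrt\tau\,OT^{1/2}V^\top$, with $O$ orthogonal, $T$ diagonal and $V^\top V=I$. Then
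$$\Sigma/\tau-\gamma I=B+VTV^\top,\qquad B=\Sigma_E/\tau-\gamma I.\tag{S.2}$$
For large $n$, $T\succeq t_-I$. In Case I, $B=0$. In Case II, $\|B\|\le\|B\|_\infty\lesssim\gamma\to0$. The spectrum of (S.2) is therefore separated from a fixed compact neighborhood $\Gamma'\subset\{|w|>1\}$ of $\Gamma$. In particular, $(I+S)^{-1}(I-mS)$ has a bounded inverse on $\Gamma'$.

Represent $(X,u)$ as a linear function of a standard Gaussian vector $\mathbf z$ that includes the entries of $\sqrt n\,U$ and $Z$. Let $\mathcal G$ be the set on which Lemma S1 holds, with small $\kappa$, and on which $u$ and all columns of $X$ have norm $O(\sqrt n)$. This set has overwhelming probability.

Moving $\mathbf z$ from $\mathcal G$ by at most $\kappa'\sqrt n$ changes $U$ and $G_0$ by $O(\kappa')$. For a small fixed $\kappa'$, the matrix $(I+S)^{-1}(I-SU^\top R_0U)$ thus has a bounded inverse throughout this neighborhood. The Woodbury identities
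$$RU=R_0U(I-SU^\top R_0U)^{-1},\qquad R=R_0+RUSU^\top R_0$$
give $\|RU(I+S)\|+\|R\|\lesssim1$ there. They also give $\operatorname{tr}(R-R_0)=O(q)$. Cauchy's estimates then show that, on $\mathcal G$, $|\eta_i|\lesssim\zeta$ for $w\in\Gamma$ and each fixed $i$.

In a unit direction of $\mathbf z$,
$$dR=R\Big\{dU\,SU^\top+US\,dU^\top+\frac{dZ\,DZ^\top+ZD\,dZ^\top}{n\tau}\Big\}R$$
has norm $O(n^{-1/2})$. The polynomial $W_w$ has bounded degree and bounded coefficients. Hence $\|W_w\|\lesssim1$ and $\|dW_w\|\lesssim n^{-1/2}$ on the neighborhood.

Set $\chi=\{1-\operatorname{dist}(\mathbf z,\mathcal G)/(\kappa'\sqrt n)\}_+$. Then $\chi v^\top X^\top W_wy/n$, extended by zero, is $O(n^{-1/2})$-Lipschitz on the whole space. Integration against $\nu$ and Gaussian concentration prove the sub-Gaussian bound.

**Expectation.** For a symmetric perturbation $C$ of $G$,
$$d(R^j)[C]=\sum_{i=1}^jR^iCR^{j+1-i},\qquad d\eta_i[C]=\frac in\operatorname{tr}(R^{i+1}C).$$
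Comparison with (3.1) shows that, for all $P\in\mathscr P$ and $x\in\mathbb R^n$,
$$\frac1n\sum_ae_a^\top\,dP[e_ax^\top+xe_a^\top]=x^\top\mathcal DP.$$
Also $\partial G/\partial X_{al}=(e_aX_{\cdot,l}^\top+X_{\cdot,l}e_a^\top)/(n\tau)$. Gaussian integration by parts in the first factor of $X^\top W_wy$ therefore gives
$$\mathbf m:=\frac1n\mathsf E(\chi X^\top W_wy)=\mathsf E\Big(\frac{\chi\operatorname{tr}W_w}n\Big)\psi+\frac{\Sigma}{n\tau}\mathsf E\{\chi X^\top(\mathcal DW_w)y\}+O(p^{-C})\tag{S.3}$$
for every fixed $C$. The error comes from $\nabla\chi$, which vanishes almost everywhere on $\mathcal G$ and multiplies polynomially bounded quantities.

The sum (3.2) telescopes:
$$\mathcal KW_w=(0,m)+(\mathcal K-\mathcal K_0)\{-\mathcal K_0^{-1}(\mathcal K-\mathcal K_0)\}^{L-1}R.$$
The map $\mathcal K_0^{-1}$ preserves total degree in $\eta$, and $\mathcal K-\mathcal K_0$ raises it by one. Thus, on $\mathcal G$,
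$$\|\mathcal DW_w-mW_w\|+|n^{-1}\operatorname{tr}W_w-m|\lesssim\zeta^L.$$
Since $\|\Sigma\|\lesssim p$, equation (S.3) becomes $(I-m\Sigma/\tau)\mathbf m=m\psi+O(p^2\zeta^L)$ in Euclidean norm. Here $p^2\zeta^L\le p^{-A-1}\le1/N$. By spectral separation,
$$\mathbf m=\{(w+\gamma)I-\Sigma/\tau\}^{-1}\psi+O(1/N).$$
Integrate against $\nu$ and take real parts. ∎

### S2. Proof of Proposition 2

**Part 1.** For $x=2\tan^2\alpha$, put
$$F(x)=\frac{\sin(2d\alpha)}{2d\tan\alpha}=\frac{\cos\alpha\ \mathsf U_{2d-1}(\cos\alpha)}{2d},$$
where $\mathsf U_j$ is the Chebyshev polynomial of the second kind. This is a polynomial in $\cos^2\alpha=2/(2+x)$ with no constant term. We have $F(0)=1$, and $|F(x)|\le1$ and $\sqrt x|F(x)|\le1/d$ for $x\ge0$.

On the circle $|w+2|=1/2$, we have $|\cos\alpha|=2$. The Chebyshev recurrence gives $|\mathsf U_j|\le5^j$ there. By Cauchy's formula, $\nu=-F(w)\,dw/(2\pi\mathrm i)$ on this circle represents $F$ outside it, and $\|\nu\|\le25^d$.

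**Part 2.** For $0<a<1$, let
$$v_a(x)=\frac{1-a}{1+a}\cdot\frac{1+x}{1-x}.$$
This maps the unit disc onto the right half-plane and $[a,1)$ onto $[1,\infty)$. Moreover, $\arccos v_a(0)=2\arctan\sqrt a$. The function
$$1-\frac2\pi\operatorname{Re}\arccos v_a(x)\tag{S.4}$$
is bounded and harmonic in the slit disc. It has boundary value one on the slit and zero on the circle, apart from the point $1$. Hence $\omega(a)$ is the harmonic measure of the slit at zero.

Choose $a<t_-$ with $\omega_0:=\omega(a)\le\omega(t_-)+\kappa/2$. For a large constant $h$, let $\Lambda=e^{h\pi/2}$ and
$$f(x)=\cosh\{h\arccos v_a(ax/t_-)\}.$$
Across the slit, $\arccos$ changes sign, so $f$ is analytic near the closed unit disc. It satisfies $|f|\le\Lambda$ on the disc, $|f|\le1$ on $[t_-,1]$, and $f(0)\ge\Lambda^{1-\omega_0}/2$.

Extend $f$ to $\mathcal S=\{|x|\le1\}\cup[1,\infty]$ by $f(x)=3f(1)/(2+x)$ for $x\ge1$. Under $x\mapsto1/(2+x)$, the set $\mathcal S$ becomes a disc with a segment attached, whose complement is connected. By Mergelyan's theorem, a function continuous on such a compact set and analytic in its interior is a uniform limit of polynomials.

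Apply this to $(2+x)f(x)$. We obtain a polynomial $P_0$ in $1/(2+x)$, without constant term, such that $|2+x|\,|P_0-f|\le1$ on $\mathcal S$. For large $h$, the function $P=P_0/P_0(0)$ satisfies
$$\sup_{\mathcal S}|P|\le8\Lambda^{\omega_0},\qquad \sup_{x\ge t_-}(2+x)|P(x)|\le16\Lambda^{\omega_0-1}\le1.$$

The complement of $\mathcal S$ is simply connected. Choose in it a smooth Jordan curve $\Gamma$ around $-2$, close enough to $\mathcal S$ in the spherical metric that $|P|\le16\Lambda^{\omega_0}$ on $\Gamma$. The measure $\nu=-P(w)^d\,dw/(2\pi\mathrm i)$ represents $P^d$ on $\mathcal S$. Therefore
$$\|\nu\|\lesssim(16\Lambda^{\omega_0})^d,\qquad b(\nu)\le(16\Lambda^{\omega_0-1})^d.$$
Take $h$ so large that $\log16/\log\Lambda\le\kappa/2$, and take $d=1+\lfloor\log\rho/\log\Lambda\rfloor$.

**Part 3.** For the measure in Remark 1, $F$ is one inside the circle and zero outside it. ∎

### S3. Proofs of Theorem 1 and Corollary 1

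**Theorem 1.** Use (S.2) and put $Q_w=(wI-VTV^\top)^{-1}$. The rows of $V$ have norm at most $\sqrt{Mq/p}$. For $w\in\Gamma$, it follows that
$$\|Q_w\|_\infty\lesssim\sqrt q,\qquad \|Q_w\Psi^\top v\|_\infty\lesssim\varepsilon\|v\|_2.$$
The resolvent of (S.2) is $(I-Q_wB)^{-1}Q_w$. A Neumann series gives $\|(I-Q_wB)^{-1}-I\|_\infty\lesssim\Delta/\sqrt q$. Furthermore,
$$F(VTV^\top)=I+V\{F(T)-I\}V^\top,\qquad F(VTV^\top)\Psi^\top=\sqrt\tau\,VF(T)T^{1/2}O^\top.$$
Writing $\mathbf F=F(\Sigma/\tau-\gamma I)$, we obtain
$$\|\mathbf F\Psi^\top v\|_\infty\lesssim\varepsilon\{b(\nu)+\|\nu\|\Delta\}\|v\|_2,\qquad \|\mathbf F\Sigma_E-\Sigma_E\|_{\max}\lesssim\|\nu\|\Delta+q/p.\tag{S.5}$$

Apply the first bound with $v=\phi$ and with $v=\Psi_{\cdot,l}$. Let $\hat u=g-J\beta$ and $\theta=\bar\Sigma^{-1}e_j$. Proposition 1, independence of the sites and a union bound show that, with probability tending to one,
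$$\|\hat u\|_\infty\lesssim r\sqrt{\log p},\qquad \|J-\bar\Sigma\|_{\max}\lesssim\delta.$$
Since $\|\theta\|_1\le M$, they also give $\theta^\top\hat u=O_{\mathsf P}(r)$.

On this event, $\beta$ and $\theta$ are feasible. For $v=\hat\beta-\beta$, minimality gives $\|v\|_1\le2s\|v\|_\infty$. Therefore
$$\|v\|_\infty\le M\|\bar\Sigma v\|_\infty\le2M\lambda_1+O(s\delta)\|v\|_\infty,$$
and so $\|v\|_\infty\le4M\lambda_1$. The same argument gives $\|\hat\theta-\theta\|_1\lesssim s\delta$. Finally,
$$\tilde\beta_j-\beta_j=\theta^\top\hat u+(\hat\theta-\theta)^\top\hat u+(e_j-J\hat\theta)^\top v.$$
The last two terms are $O(s\delta r\sqrt{\log p})=o(r)$. ∎

**Corollary 1.** Here $r\asymp N^{-1/2}$. Put $V_k=\sqrt n\,\chi_k\theta^\top(g_k-J_k\beta)$. These variables are independent and uniformly sub-Gaussian. By (S.5), their means are $o(K^{-1/2})$.

Given $(X,H)$ at site $k$, the variable $\theta^\top X^\top W\xi/\sqrt n$ is normal with variance
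$$\sigma_k^2\frac{\|WX\theta\|_2^2}n\ge\sigma_k^2\frac{(\theta^\top J_k\theta)^2}{\|X\theta\|_2^2/n}.$$
With probability tending to one, $\max_k\|J_k-\Sigma_E^{(k)}\|_{\max}\lesssim\delta+\sqrt{\log p/n}$, so this variance is bounded below. Since $\chi_k=1$ with overwhelming probability, normal anti-concentration gives $\operatorname{Var}V_k\gtrsim1$. Lyapunov's theorem and the law of large numbers yield $\sum_kV_k/(\sum_kV_k^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

Uniformly in $k$, with probability tending to one,
$$\big|\sqrt n\,\hat\theta^\top(g_k-J_k\hat\beta)-V_k\big|\lesssim s\delta\sqrt{\log p}+\big(1+s\delta+s\sqrt{\log p/n}\big)\sqrt{\log p/K}.$$
This tends to zero because $s\log p/\sqrt N\lesssim s\delta\sqrt{\log p}$. The expansion of $\tilde\beta_j$ above completes the proof. ∎

### S4. Proof of Theorem 2

We take $\Sigma_E^{(k)}=I$, which is allowed in both cases.

For a polynomial $P$ in a standard Gaussian vector $\mathbf z$, let ${:}P{:}$ be its Wick ordering, obtained by replacing each power by the corresponding Hermite polynomial. Then
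$$\mathsf E\big({:}P{:}\ e^{\mathrm i\langle x,\mathbf z\rangle}\big)=P(\mathrm ix)\,\mathsf Ee^{\mathrm i\langle x,\mathbf z\rangle}.\tag{S.6}$$
Let $E_2$ be an $n\times(p-1)$ standard Gaussian matrix. Define $\mathcal H_j=(np)^{-j/2}\,{:}(E_2E_2^\top)^j{:}$ entrywise.

**Lemma S2.** *We have $\mathsf E\|\mathcal H_j\|_F^2\le n(1+2j/\sqrt n)^{2j+1}$. For large $n$, this is at most $2n$ for all $j\le q$.*

*Proof.* Let $x,y$ be standard Gaussian vectors, independent of each other and of $E_2$. The left side equals $\mathsf E(x^\top\mathcal H_jy)^2$. A monomial in $x^\top(E_2E_2^\top)^jy$ is a chain of $2j+2$ factors. Consecutive factors meet at $j+1$ row vertices and $j$ column vertices.

Wick's formula sums over pairings between two copies of this chain. The two $x$ factors are paired, as are the two $y$ factors. Call a vertex of the first chain *good* if the partners of its two factors meet at a vertex of the same type. Call it *bad* otherwise.

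The index constraints form cycles that alternate between the chains. A cycle through a bad vertex contains at least two vertices of the first chain, all of them bad. Since $p\ge n$, a pairing with $b$ bad vertices contributes at most $n^{j+1}p^jn^{-b/2}$.

Now traverse the first chain from $x$. At a good vertex, the next partner is determined. At a bad vertex, there are at most $2j$ choices. Sum over the sets of bad vertices and divide by $(np)^j$. ∎

**Lemma S3.** *Let $q_0$ and $d$ be integers with $0\le2q_0\le q$ and $1\le d\le q$. Let $t_1,\dots,t_{q_0}\in(0,1]$. If $t>0$, suppose that they are bounded below by a constant larger than $t$. Let $0<\varepsilon_*\le\varepsilon$, $0<\beta_*\le1/2$, and let the reals $c_l\ne0$ satisfy $\sum_l|c_l|/\sqrt{t_l}\le\varepsilon_*$. Define*
$$\mu_j=\beta_*\mathbb I(j=0)+\sum_lc_lt_l^j.$$
*Suppose that*
$$8N\sum_{j<d}\mu_j^2+4N\varepsilon_*^2\max_lt_l^{2d+1}\le1/10,\tag{S.7}$$
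*where an empty maximum is zero. Then $\mathcal R(t)\ge\beta_*/2$ for large $n$.*

*Proof.* **Step 1. A path of priors.** Put $\varphi_l=\{|c_l|/(\varepsilon_*\sqrt{t_l})\}^{1/2}$ and $a_l=c_l/\varphi_l$. Then
$$\sum_l\varphi_l^2\le1,\qquad \sum_la_l^2/t_l\le\varepsilon_*^2.$$
For $\alpha\in[0,\pi/2]$, generate each site independently by
$$\begin{aligned}
X_{\cdot,1}&=\sum_la_l(h_l\sin\alpha+h_l'\cos\alpha)+E_1,\\
X_{\cdot,-1}&=(np)^{-1/4}\sum_l\sqrt{t_l}\,(h_lv_l^\top+h_l'v_l'^\top)+E_2,\\
Y&=\sum_l\varphi_lh_l+\xi_0.
\end{aligned}$$
The vectors $h_l,h_l'\in\mathbb R^n$ and $v_l,v_l'\in\mathbb R^{p-1}$ are standard Gaussian. The rows of $(E_1,\xi_0)$ are i.i.d. centered normal, with unit variances and covariance $\beta_*\sin\alpha$. There is no other dependence.

Given the $v_l,v_l'$, this is model (2.1) with $\beta=\beta_*\sin\alpha\,e_1$ and $\xi=\xi_0-\beta_1E_1$. It has $\|\phi\|_2\le2$ and $\sigma^2\in[3/4,1]$.

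At all sites simultaneously, with probability tending to one,
$$\Psi\Psi^\top\succeq\{1-o(1)\}\gamma^{-1}\operatorname{diag}(t_1,t_1,\dots,t_{q_0},t_{q_0}).$$
This gives Assumption 3. It also bounds the first diagonal entry in Assumption 2 by $\{1+o(1)\}\gamma\varepsilon^2=\{1+o(1)\}q/p$. Each other entry is at most $\{1+o(1)\}/p$ times a $\chi^2_{2q_0}$ variable.

Now use $\mathsf P(\chi_q^2>2q+3x)\le e^{-x}$ with $x=(A+2)\log p$, and take a union bound over sites and columns. Since $M\ge10A$ and $q\ge\log p$, Assumption 2 follows. The same event bounds the columns of $\Psi$. Thus the prior gives probability $1-o(1)$ to the model class.

**Step 2. An exact score.** Let $f_\alpha$ be the marginal density of one site. Let $\Phi_\alpha=\mathsf Ee^{\mathrm i\Theta}$ be its characteristic function, where
$$\Theta=x^\top X_{\cdot,1}+y^\top Y+\operatorname{tr}(\Omega^\top X_{\cdot,-1}).$$
Put $\Pi=\Omega\Omega^\top/\sqrt{np}$ and $Q_l=(I+t_l\Pi)^{-1}$. Integrating out $v_l$ produces the factor $\exp(-t_lh_l^\top\Pi h_l/2)$, and likewise for $v_l'$. The remaining integrals are Gaussian. They give
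$$\Phi_\alpha=\Phi_0\exp\Big\{-\sin\alpha\ x^\top\Big(\beta_*I+\sum_lc_lQ_l\Big)y\Big\}\tag{S.8}$$
and
$$\mathsf E\{(h_l\cos\alpha-h_l'\sin\alpha)e^{\mathrm i\Theta}\}=\mathrm i\varphi_l\cos\alpha\ Q_ly\,\Phi_\alpha.$$

Define $\tilde h=\sum_la_lt_l^d(h_l\cos\alpha-h_l'\sin\alpha)$. Differentiate (S.8) and substitute the identity $Q_l=\sum_{j<d}(-t_l\Pi)^j+(-t_l\Pi)^dQ_l$. This gives
$$\partial_\alpha\Phi_\alpha=-\cos\alpha\sum_{j<d}\mu_j\,x^\top(-\Pi)^jy\,\Phi_\alpha+\mathrm i\,x^\top(-\Pi)^d\,\mathsf E(\tilde he^{\mathrm i\Theta}).\tag{S.9}$$

Because $\beta_*\le1/2$, we may write $(E_1,\xi_0)$ as $(z_1,z_2)/\sqrt2$ plus an independent Gaussian pair, where $z_1,z_2$ are independent standard Gaussian vectors. Set
$$\Xi=2\cos\alpha\sum_{j<d}\mu_j\,z_1^\top\mathcal H_jz_2+\sqrt2\,z_1^\top\mathcal H_d\tilde h.$$
By (S.6), the right side of (S.9) equals $\mathsf E(\Xi e^{\mathrm i\Theta})$. Both $\Phi_\alpha$ and its derivative have Gaussian decay, uniformly in $\alpha$. Fourier inversion therefore yields
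$$\partial_\alpha f_\alpha=f_\alpha\,\mathsf E(\Xi\mid X,Y).$$

**Step 3. Testing.** The summands of $\Xi$ are orthogonal. By Jensen's inequality and Lemma S2, the Fisher information of one site is at most
$$\mathsf E\Xi^2\le8n\sum_{j<d}\mu_j^2+4n\sum_la_l^2t_l^{2d}.$$
By (S.7), the information in all $K$ sites is at most $1/10$. Integrating over $\alpha$, the total variation distance between the endpoint mixtures is at most $(\pi/4)/\sqrt{10}<1/4$.

At the endpoints, $\beta_1$ equals $0$ and $\beta_*$. Every estimator therefore has error at least $\beta_*/2$ with probability at least $3/8$ under one of the two mixtures. Restricting the priors to the model class changes this probability by $o(1)$. ∎

**Completion of the proof.** Taking $q_0=0$, $d=1$ and $\beta_*=N^{-1/2}/10$ proves the first assertion of Theorem 2.

For the second, put $\varepsilon_*=\rho_*/\sqrt N$ and $d=\lceil\log\{10(1+\rho_*)\}/\log(1/\bar t)\rceil$. Then $2(d+1)\le q$. For a real polynomial $P(x)=\sum_{j<d}P_jx^j$, define the norm
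$$\mathcal L(P)=N^{-1/2}\Big(\sum_jP_j^2\Big)^{1/2}+\varepsilon_*\max_{\underline t\le x\le\bar t}\sqrt x\,|P(x)|.$$
Let $v_*=\min\{\mathcal L(P):P(0)=1\}$. The choice $P=1$ shows that $v_*\to0$.

The norm $\mathcal L$ is the support function of the sum of two compact convex sets in $\mathbb R^d$. The first is the ball of radius $N^{-1/2}$. The second is the convex hull of the vectors $\pm\varepsilon_*\sqrt x\,(x^j)_{j<d}$ for $x\in[\underline t,\bar t]$. Since $v_*P_0\le\mathcal L(P)$ for every $P$, this sum contains $(v_*,0,\dots,0)$.

By Carathéodory's theorem, there are at most $d+1$ pairs $(t_l,c_l)$, with $t_l\in[\underline t,\bar t]$, such that
$$\sum_l\frac{|c_l|}{\sqrt{t_l}}\le\varepsilon_*,\qquad \sum_{j<d}\Big\{v_*\mathbb I(j=0)+\sum_lc_lt_l^j\Big\}^2\le\frac1N.$$
Divide $v_*$ and the $c_l$ by 20. The left side of (S.7) is then at most $0.02+0.04$, so $\mathcal R(t)\ge v_*/40$.

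It remains to bound $v_*$. A minimizing polynomial satisfies
$$|P|\le\frac{v_*\sqrt N}{\sqrt{1-\bar t^{\,2}}}\ \text{ on }\{|x|\le\bar t\},\qquad |P|\le\frac{v_*}{\varepsilon_*\sqrt{\underline t}}\ \text{ on }[\underline t,\bar t].$$
Apply the maximum principle to $\log|P|$ in this slit disc, using (S.4). This is the two-constants theorem (Ransford, 1995). With $\omega=\omega(\underline t/\bar t)$, it gives
$$1\le\Big(\frac{v_*}{\varepsilon_*\sqrt{\underline t}}\Big)^{\omega}\Big(\frac{v_*\sqrt N}{\sqrt{1-\bar t^{\,2}}}\Big)^{1-\omega}.$$
Hence $v_*\ge\sqrt{1-\bar t^{\,2}}\ N^{-1/2}(\rho_*\sqrt{\underline t})^\omega$. ∎

### S5. Proofs of Theorem 3, Corollary 2 and the remarks

**Upper bounds.** For (a), use the first filter of Proposition 2 with $d=\lceil\log(e+\rho)/(16A^2)\rceil$. Since $\rho\le p^A$,
$$\|\nu\|\lesssim(e+\rho)^{1/(4A^2)}\lesssim p^{1/(4A)}.$$
Thus $\|\nu\|\Delta$ is bounded by a negative power of $p$, and $r\lesssim N^{-1/2}+\varepsilon/\log(e+\rho)$.

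For (b), use the second filter, with $t_-$ close to $t$ and $\kappa$ small. We may assume that $\omega(t_-)+\kappa\le\{1+\omega(t)\}/2$. Since $\rho\Delta\le1$,
$$r\lesssim N^{-1/2}\rho^{\omega(t_-)+\kappa},\qquad \|\nu\|\Delta\lesssim\Delta^{\{1-\omega(t)\}/2}.$$

For (c), the third filter gives $r\lesssim N^{-1/2}$.

In all three parts, $\delta$ is bounded by a negative power of $p$ whose exponent depends only on $A$ and $t$. In Case I, $\delta\lesssim\sqrt{q\log p/n}$. Theorem 1 therefore applies under the stated sparsity conditions. We choose $c_0(A,t)\le c_0(A,0)$. In (b), let $t_-\uparrow t$ and $\kappa\downarrow0$ after $n\to\infty$.

**Lower bounds.** The first assertion of Theorem 2 covers (c), the case $t=1$ of (b), and the first term of (a). For (b) with $t<1$, take $\rho_*=\rho$, and let $\underline t\downarrow t$ and $\bar t\uparrow1$ after $n\to\infty$.

For the second term of (a), put $\ell=\log(e+\rho)$ and take $\rho_*=\rho$, $\bar t=e^{-2A}$ and $\underline t=\bar t/\ell^2$. The condition of Theorem 2 holds because $\rho^2\le qp^A$ and $q\ge\log p$. Since $1-\omega(\ell^{-2})\le4/(\pi\ell)$,
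$$\mathcal R(0)\gtrsim\varepsilon\sqrt{\underline t}\,(e+\rho)^{-4/(\pi\ell)}\gtrsim\varepsilon/\ell.\qquad∎$$

**Corollary 2.** The condition on $K$ is equivalent to $\rho=O(1)$. If it holds, then $\mathcal R(t)\le\mathcal R(0)\lesssim N^{-1/2}$. Otherwise $\rho\to\infty$ along a subsequence. Theorem 2 with $\rho_*=\min(\rho,q)$ and fixed $\underline t,\bar t$ gives $\sqrt N\,\mathcal R(t)\to\infty$ along it. ∎

**Remark 4.** Let $v$ be the unit vector with $v_1=0$ and all other entries equal. Put $\lambda^2=2t/\gamma$ and $a=1/(4\lambda\sqrt p)$. Take $\Psi=\lambda v^\top$ at half the sites and $\Psi=-\lambda v^\top$ at the others, with $\beta=0$, $\phi=\sigma=1$ and $\Sigma_E=I$. The parameters
$$\Psi'=\Psi+ae_1^\top,\quad \Sigma_E'=I+\Psi^\top\Psi-\Psi'^\top\Psi',\quad \beta'=-ae_1,\quad \phi'=1,\quad \sigma'^2=1+a^2$$
give the same covariance of $(X,Y)$ at every site. Both models belong to Case II; in particular, the average of the $\Sigma_E'$ is diagonal. Hence $\sqrt N\,\mathcal R(t)\ge\sqrt N\,a/2\asymp\rho\Delta/q^{3/2}$. ∎

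**Remark 5.** Apply Lemma S3 with $q_0=d=1$, $\varepsilon_*=\varepsilon$, $t_1=(10\rho)^{-2/3}$ and $\beta_*=-c_1=\varepsilon\sqrt{t_1}$. ∎
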